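# Beyond Second-Order Straight-Through: The Exact Order Attainable with $m$ Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

ReinMax estimates the gradient through categorical variables to second order with one backward pass, and its second moment is bounded independently of the number of variables. We determine how far this can be pushed. First, we construct RingMax, which reaches any even order $2r\ge4$ with $2r-2$ ordinary backward passes. It uses no Hessian, and its second moment is at most five times the square of a Frobenius smoothness norm of the loss, for every order, number of variables and number of categories. A randomized variant matches the order-$2r$ approximation exactly in expectation, at an average cost arbitrarily close to one pass. Second, we prove a matching barrier. Among all estimators with at most $m$ passes and a dimension-free second moment, including adaptive and nonlinear ones, the highest order is exactly $2\lfloor m/2\rfloor+2$. Our error constant is also optimal.

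## 1 Introduction

One backward pass returns the sensitivity of a loss to all of its inputs. Straight-Through (ST; Bengio et al., 2013) exploits this to train many discrete variables at once, at the price of a bias. Liu et al. (2023) identified ST as a first-order method. Their main result, Theorem 3.2, shows that the mean of their estimator ReinMax is a second-order approximation of the gradient.

They also considered fourth order. They found that the classical Runge–Kutta rule calls for $n^2+n$ gradient evaluations for one variable with $n$ categories. Later work has reduced the variance of second-order estimators and extended them to other distributions. For many one-hot variables, we know of no higher-order estimator whose cost and variance are both independent of the number of variables. We therefore ask: *what is the highest order that $m$ backward passes can deliver with such a variance?*

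The answer is as follows.

| Passes | 1 | 2 or 3 | 4 or 5 | $2r-2$ or $2r-1$, for $r\ge2$ |
|---|---|---|---|---|
| Highest order | 2 | 4 | 6 | $2r$ |
| Error constant $\kappa_r$ | $1/12$ | $1/720$ | $1/100800$ | $\frac{(r!)^2}{(2r)!(2r+1)!}$ |
| Attained by | ReinMax | RingMax | RingMax | RingMax |

In particular, fourth order needs only two passes. In the notation of Section 2, the method is:

> **Algorithm 1: Fourth-order RingMax.** Input: logits $\theta$, radius $\delta$.
> 1. Draw independent samples $D,D'$ and uniform angles $\alpha_1,\dots,\alpha_L$. Set $v_l=D'_l-D_l$.
> 2. Compute $G^\pm=\partial f\big(D\pm\delta\sum_l\cos(\alpha_l)v_l\big)$.
> 3. For each $l$, return $\;W_l\frac{G^+_l+G^-_l}{2}+\frac{\cos\alpha_l}{12\delta}\langle v_l,G^+-G^-\rangle v_l$.

We make two contributions.

- We extend the ReinMax theorem to every even order, with cost and second-moment bounds that do not depend on the size of the latent space (Theorems 3.1 and 3.2).
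- We show that the order and the error constant cannot be improved for any budget of passes (Theorem 4.1 and Corollary 4.1).

## 2 Related Work and Preliminary

**Discrete Variables and Their Gradient.** Let $I_1,\dots,I_n$ be the one-hot vectors in $\mathbb R^n$. Let $D=(D_1,\dots,D_L)$ have independent blocks, with $D_l$ drawn from $\pi_l=\mathrm{softmax}(\theta_l)$. For $f:\mathbb R^{nL}\to\mathbb R$, the target is $\nabla:=\partial E[f(D)]/\partial\theta$.

Let $D'$ be an independent copy of $D$, and put $v_l=D'_l-D_l$. We also view $v_l$ as a vector of $\mathbb R^{nL}$ supported on block $l$. Block $l$ of $\nabla$ is the covariance of $D_l$ and $f(D)$, so

$$\nabla_l=\tfrac12E\big[v_l\,(g_l(1)-g_l(0))\big],\qquad g_l(t):=f(D+tv_l).\tag{1}$$

At temperature one, ReinMax can be written as

$$\widehat\nabla_{\mathrm{ReinMax},l}=W_l\,(\partial f(D))_l,\qquad W_l:=\tfrac12\big[\mathrm{diag}(\pi_l)+D_lD_l^\top-\pi_lD_l^\top-D_l\pi_l^\top\big]=\tfrac12E[v_lv_l^\top\mid D].\tag{2}$$

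**Measuring Variance and Bias.** Write $\partial^jf$ for the tensor of $j$-th partial derivatives. All vector and tensor norms are Euclidean (Frobenius) unless stated otherwise. Define

$$\|f\|_s:=\max_{1\le j\le s}\ \sup_x\|\partial^jf(x)\|.$$

Since $\|v_l\|^2\le2$, the matrix $W_l$ has operator norm at most 1. Hence $E\|\widehat\nabla_{\mathrm{ReinMax}}\|^2\le\|f\|_1^2$ for all $n$ and $L$. This independence of the dimension is what we want to preserve.

Truncation errors depend only on derivatives along edges of the simplices. Replace block $l$ of $D$ by $(1-t)I_j+tI_i$. Let $M_{k,l}$ be the largest absolute value of the $k$-th derivative of $f$ in $t$, over all $i,j$ and $t\in[0,1]$. Set

$$T_k(f):=\Big(\sum_lE[M_{k,l}^2]\Big)^{1/2}.$$

If $f$ has degree at most $k$ in each block separately, then $T_{k+1}(f)=0$, whatever its total degree.

**Unbiased Estimators.** REINFORCE (Williams, 1992) has second moment of order $L$ even for $f(x)=L^{-1/2}\sum_lx_{l,1}$ with the best constant baseline. Marginalizing each variable (Tokui & Sato, 2017) takes order $nL$ evaluations. Andriyash et al. (2018) integrate along randomly chosen edges in one pass. Their estimator is unbiased for $L=1$, but relaxing the other variables biases it for $L>1$. The difficulty of higher order thus lies in treating many variables together.

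**Finite-order Estimators.** Shekhovtsov (2023) obtained an estimator exact for quadratics from a zero-temperature limit. Hooper & Shekhovtsov (2026) derive minimum-variance estimators in a generalized ST family. He & Wu (2026) obtain higher polynomial exactness for count variables such as the Poisson; their one-hot estimators have order two. Wang & Bui (2026) reduce the variance of ReinMax, recast it as numerical integration, and discuss the obstacles to more accurate rules. Liu et al. (2024) apply a third-order rule to the gate of a selected expert.

**Borrowed Tools.** We use the Hermite–Obreshkov rule (Obreshkov, 1940), differentiation by roots of unity (Lyness & Moler, 1967), and randomized telescoping (Rhee & Glynn, 2015). Estimating diagonals from random probes is due to Bekas et al. (2007), with a tensor version by Verma et al. (2025). Random-phase probes appear in Iitaka & Ebisuzaki (2004). The rank argument in Appendix D is a catalecticant argument in the sense of Iarrobino & Kanev (1999).

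## 3 Higher-order Gradient Approximation: a Hermite Quadrature Perspective

We first define the approximation of order $2r$, and then estimate it for all variables at once.

### 3.1 ReinMax as the First Member of a Family

For $1\le j\le r$, put

$$c_{r,j}:=\binom rj\frac{(2r-j)!}{(2r)!}=\frac1{j!}\prod_{i=0}^{j-1}\frac{r-i}{2r-i}\le\frac{2^{-j}}{j!}.\tag{3}$$

The Hermite–Obreshkov rule approximates $g(1)-g(0)$ by

$$H_r(g):=\sum_{j=1}^rc_{r,j}\big(g^{(j)}(0)-(-1)^jg^{(j)}(1)\big).$$

**Definition 3.1.** The order-$2r$ approximation of $\nabla$ has blocks $\widehat\nabla_{2r\text{-order},l}:=\frac12E[v_lH_r(g_l)]$.

For $r=1$ this is the second-order approximation of Liu et al. (2023).

**Remark 3.1.** *For $f\in C^{2r+1}$ and $\kappa_r=\frac{(r!)^2}{(2r)!(2r+1)!}$,*

$$\|\widehat\nabla_{2r\text{-order}}-\nabla\|\le\frac{\kappa_r}{\sqrt8}\,T_{2r+1}(f).\tag{4}$$

*Moreover,*

$$\widehat\nabla_{2r\text{-order},l}=E[\widehat\nabla_{\mathrm{ReinMax},l}]+\sum_{j=2}^rc_{r,j}\,E\big[v_l\,g_l^{(j)}(0)\big].\tag{5}$$

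Appendix A gives the proof.

### 3.2 Towards Arbitrary Order: RingMax

By (5), we need the diagonal entries $\partial^jf(D)[v_l,\dots,v_l]$ for every $l$. Finite differences along one random line are not enough. From the second difference on, they pick up traces of derivative tensors, which can exceed the Frobenius norm by a factor $\sqrt L$. We instead place the queries on a ring, where these traces cancel.

Let $r\ge2$ and $d=r-1$, and let $\omega$ be a primitive $2d$-th root of unity. Draw $\zeta_1,\dots,\zeta_L$ independently and uniformly from the complex unit circle, and put $\xi=\sum_l\zeta_lv_l$. For a radius $\delta>0$, compute

$$\Gamma_j:=j!\Big(\frac2\delta\Big)^j\frac1{2d}\sum_{a=0}^{2d-1}\omega^{-aj}\;\partial f\big(D+\delta\,\mathrm{Re}(\omega^a\xi)\big),\qquad 0\le j\le d.$$

This takes $2r-2$ backward passes, all at real points. With $\langle\cdot,\cdot\rangle$ extended bilinearly, define

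$$\widehat\nabla_{\mathrm{RingMax},l}:=W_l(\Gamma_0)_l+K_l(\delta),\qquad K_l(\delta):=v_l\sum_{j=1}^dc_{r,j+1}\,\mathrm{Re}\big(\zeta_l^{-j}\langle v_l,\Gamma_j\rangle\big).\tag{6}$$

**Theorem 3.1.** *Let $r\ge2$, $f\in C^{r+2}$ with $\|f\|_{r+2}<\infty$, and $\varepsilon=\delta^2(2L)^{(r+1)/2}$. For all $n$, $L$ and $\theta$,*

$$\big\|E[\widehat\nabla_{\mathrm{RingMax}}]-\widehat\nabla_{2r\text{-order}}\big\|\le\varepsilon\|f\|_{r+2},\qquad E\|\widehat\nabla_{\mathrm{RingMax}}\|^2\le(2.1+\varepsilon)^2\|f\|_{r+2}^2.$$

Appendix B gives the proof. Both bounds improve as $\delta$ decreases, so the radius involves no trade-off between bias and variance.

### 3.3 An Exact Identity at Nearly the Cost of ReinMax

Randomization removes the tolerance $\varepsilon$. Choose $\delta_0$ with $\delta_0^2(2L)^{(r+1)/2}=0.1$. Put $K^{(i)}=K(2^{-i}\delta_0)$ for $i\ge0$ and $K^{(-1)}=0$, using the same $D,D',\zeta$ for every $i$. Independently, draw $b\sim\mathrm{Bernoulli}(\rho)$ and $N\ge0$ with $P(N=i)=2^{-i-1}$. Define

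$$\widehat\nabla_\rho:=\widehat\nabla_{\mathrm{ReinMax}}+\frac b\rho\,2^{N+1}\big(K^{(N)}-K^{(N-1)}\big).$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for every $\rho\in(0,1]$,*

$$E[\widehat\nabla_\rho]=\widehat\nabla_{2r\text{-order}},\qquad E\|\widehat\nabla_\rho\|^2\le(2+6/\rho)\|f\|_{r+2}^2.$$

*The estimator uses at most $4r-3$ backward passes, and at most $1+4(r-1)\rho$ on average.*

Appendix C gives the proof.

## 4 RingMax and the Order Barrier

An *$m$-pass estimator* is any measurable randomized algorithm that knows $\theta$, queries at most $m$ points $x\in\mathbb R^{nL}$, and outputs a vector $\widehat\nabla$. Each query returns both $f(x)$ and $\partial f(x)$. Queries may be adaptive and may leave the simplices. The output may depend nonlinearly on the answers.

Consider the requirement that, for every smooth $f$ with $\|f\|_s<\infty$,

$$\|E[\widehat\nabla]-\nabla\|\le A\,T_{k+1}(f)+\varepsilon\|f\|_s,\qquad E\|\widehat\nabla\|^2\le V\|f\|_s^2.\tag{7}$$

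**Definition 4.1.** Order $k$ is *attainable with $m$ passes and error constant $A$* if there are $s\ge k+1$ and $V<\infty$ such that, for all $n,L,\theta$ and $\varepsilon>0$, some $m$-pass estimator satisfies (7).

The definition lets the estimator assume any finite number $s$ of bounded derivatives.

**Theorem 4.1.** *Let $m\ge1$, $r=\lfloor m/2\rfloor+1$, $k\ge2r$ and $s\ge k+1$. There are $C,\gamma>0$, depending only on $m$ and $s$, with the following property. Let $n\ge2$, let all blocks have the same distribution $\pi$ with first entry $p$, and put $\sigma=p\|I_1-\pi\|$. If an $m$-pass estimator satisfies (7), then for every $B\ge1$,*

$$\sigma\kappa_r(1-B^{-2})\le A\,\mathbf 1\{k=2r\}+CB\Big(\varepsilon+(1+A+\sqrt V)L^{-\gamma}\Big).\tag{8}$$

Appendix E gives the proof. The hard loss contains a polynomial of degree $2r+1$ whose first $r$ derivatives vanish at the vertices. The main step shows that $2r-1$ gradient queries can barely distinguish this polynomial from a random smooth background.

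Take $B=2$ in (8). For any order above $2r$, fixed $A$ and a sufficiently small constant $\varepsilon$, the factor $V$ must then grow polynomially in $L$. This holds for every $n$ and $\pi$.

**Corollary 4.1.** *The highest order attainable with $m$ passes is $2r=2\lfloor m/2\rfloor+2$. At this order, the smallest error constant is $\kappa_r/\sqrt8$.*

*Proof.* For $m=1$, ReinMax attains both by Remark 3.1. For $m\ge2$, RingMax uses $2r-2\le m$ passes. It attains both with $s=2r+1$ and $V=5$, by (4) and Theorem 3.1 with small $\delta$.

Conversely, take $n=2$ and $\theta=0$, so that $\sigma=1/\sqrt8$. In (8), let $\varepsilon\to0$ and $L\to\infty$, and then let $B\to\infty$. This gives $\kappa_r/\sqrt8\le A\,\mathbf 1\{k=2r\}$. ∎

## 5 Discussions

**Polynomial Programming.** The proofs for Section 3 use $f$ only on $[-\delta,1+\delta]^{nL}$, so the norms may be restricted to this box and polynomials are covered. Consider binary variables with loss proportional to $\sum_l(x_{l,1}-0.45)^4$. The true increment of each summand is $0.55^4-0.45^4=0.0505$. ReinMax replaces it by $2(0.55^3-0.45^3)=0.1505$, so its mean is almost three times the gradient. The fourth-order approximation is exact.

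**Wide Latent Layers.** Let $f(x)=F(Mx)$, where $F$ has bounded derivatives and the columns of $M$ have norm $O(L^{-1/2})$. Then $T_{2r+1}(f)=O(L^{-r})$. The bias bound improves from $O(L^{-1})$ for ReinMax to $O(L^{-r})$ for $\widehat\nabla_\rho$.

**Scope.** The results concern independent variables, smooth losses and exact arithmetic. A small radius may need high numerical precision, and we report no experiments. The barrier concerns a fixed cap on the number of passes and the norms $\|f\|_s$. Narrower classes of losses may allow more.

## 6 Conclusion and Future Work

With a dimension-free second moment, $m$ backward passes give order $2\lfloor m/2\rfloor+2$ and no more. ReinMax is optimal for one pass, and RingMax is optimal for every larger budget. It remains open to find the exact growth of the variance beyond the barrier, since our exponent $\gamma$ is not explicit. The best error constant for a fixed distribution with $n\ge3$ is also open.

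## A Remark 3.1

*Proof.* Let $q(t)=t^r(t-1)^r/(2r)!$, so that $q^{(2r)}=1$ and $\int_0^1|q|=\kappa_r$. For $1\le j\le r$ we have $q^{(2r-j)}(0)=(-1)^jc_{r,j}$ and $q^{(2r-j)}(1)=c_{r,j}$. For $r<j\le2r$ both values are zero. Integrating $\int_0^1q^{(2r)}g'$ by parts $2r$ times gives

$$g(1)-g(0)=H_r(g)+\int_0^1q\,g^{(2r+1)}.$$

The variable $M_{2r+1,l}$ is independent of $v_l$. So for a unit vector $e\in\mathbb R^n$, equation (1) gives

$$\langle e,\nabla_l-\widehat\nabla_{2r\text{-order},l}\rangle\le\tfrac12E|\langle e,v_l\rangle|\cdot\kappa_r\,E[M_{2r+1,l}].$$

If $\Phi$ is the distribution function of $\langle e,D_l\rangle$, then

$$\tfrac12E|\langle e,v_l\rangle|=\int\Phi(1-\Phi)\le\tfrac14\big(\max_ie_i-\min_ie_i\big)\le\frac1{\sqrt8}.$$

Maximizing over $e$, squaring and summing over $l$ proves (4).

Exchanging $D_l$ and $D'_l$ preserves the joint law. It sends $v_l$ to $-v_l$ and $g_l(t)$ to $g_l(1-t)$. Hence $-(-1)^jE[v_lg_l^{(j)}(1)]=E[v_lg_l^{(j)}(0)]$, and

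$$\widehat\nabla_{2r\text{-order},l}=\sum_{j=1}^rc_{r,j}E[v_lg_l^{(j)}(0)].$$

Since $c_{r,1}=1/2$, the first term is the mean of (2). This proves (5). ∎

## B Theorem 3.1

*Proof.* By scaling, assume $\|f\|_{r+2}\le1$. Extend tensors complex-multilinearly, and write $\xi^j$ for $j$ copies of the argument $\xi$. Put

$$P_j:=\partial^{j+1}f(D)[\,\cdot\,,\xi^j],\qquad\Gamma_j^*:=P_j+\mathbf 1\{j=d\}\overline{P_j}.$$

Let $\widehat\nabla^*$ and $K^*$ be given by (6) with $\Gamma_j^*$ in place of $\Gamma_j$. Then $\widehat\nabla^*=\widehat\nabla_{\mathrm{ReinMax}}+K^*$.

**Finite Radius.** Fix $j$, and expand $\partial f(D+\delta\,\mathrm{Re}(\omega^a\xi))$ through degree $j+1$ in $\delta$. Since $\|\mathrm{Re}(\omega^a\xi)\|\le\sqrt{2L}$ and $j+3\le r+2$, the remainder has norm at most $(\delta\sqrt{2L})^{j+2}/(j+2)!$.

Substitute $\mathrm{Re}(\omega^a\xi)=(\omega^a\xi+\omega^{-a}\bar\xi)/2$. The term of degree $i$ is then a combination of the powers $\omega^{a\nu}$ with $|\nu|\le i$ and $\nu\equiv i\pmod2$. The average defining $\Gamma_j$ keeps only $\nu\equiv j\pmod{2d}$.

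Parity excludes $i=j+1$. For $i\le j\le d$, the only possibilities are $\nu=j$ and, when $j=d$, also $\nu=-j$. Both force $i=j$, and their total contribution is $\Gamma_j^*$. Therefore

$$\|\Gamma_j-\Gamma_j^*\|\le\frac{2^j\varepsilon}{(j+1)(j+2)}.$$

The estimator (6) is Lipschitz in $\Gamma_j$ with constant $2c_{r,j+1}\le2^{-j}$. Summing over $j$ gives, for every outcome,

$$\|\widehat\nabla_{\mathrm{RingMax}}-\widehat\nabla^*\|\le\varepsilon,\qquad\|K(\delta)-K^*\|\le\varepsilon.\tag{9}$$

**Mean.** Condition on $D$ and $D'$. We have

$$\langle v_l,P_j\rangle=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,t_{l,\alpha}\,\zeta^\alpha,\qquad t_{l,\alpha}:=\partial^{j+1}f(D)[v_l,v_1^{\alpha_1},\dots,v_L^{\alpha_L}].$$

The monomials $\zeta^\alpha$, $\alpha\in\mathbb Z^L$, are orthonormal. For $j\ge1$ it follows that

$$E_\zeta\big[\zeta_l^{-j}\langle v_l,P_j\rangle\big]=g_l^{(j+1)}(0),\qquad E_\zeta\big[\zeta_l^{-j}\langle v_l,\overline{P_j}\rangle\big]=0.$$

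By (5), $E[\widehat\nabla^*]=\widehat\nabla_{2r\text{-order}}$. Together with (9), this proves the first claim.

**Second Moment.** Orthonormality also gives

$$\sum_lE_\zeta|\langle v_l,P_j\rangle|^2=\sum_{l,\alpha}\Big(\frac{j!}{\alpha!}\Big)^2t_{l,\alpha}^2\le j!\sum_{l,l_1,\dots,l_j}\big(\partial^{j+1}f(D)[v_l,v_{l_1},\dots,v_{l_j}]\big)^2\le j!\,2^{j+1}.$$

The last step holds because the nonzero vectors $v_l/\sqrt2$ are orthonormal. Now $|\langle v_l,\Gamma_j^*\rangle|\le2|\langle v_l,P_j\rangle|$. Minkowski's inequality and (3) yield

$$\big(E\|K^*\|^2\big)^{1/2}\le\sum_{j=1}^d2\sqrt2\,c_{r,j+1}\sqrt{j!\,2^{j+1}}\le\sum_{j\ge1}\frac{2^{1-j/2}}{(j+1)\sqrt{j!}}<1.1.\tag{10}$$

Indeed, the first term of the last series is $1/\sqrt2$, and each later term is at most a third of the preceding one. Adding $\|\widehat\nabla_{\mathrm{ReinMax}}\|\le1$ and using (9) proves the second claim. ∎

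## C Theorem 3.2

*Proof.* Assume $\|f\|_{r+2}\le1$. By (9), $\|K^{(i)}-K^*\|\le0.1\cdot4^{-i}$. Hence $\|K^{(i)}-K^{(i-1)}\|\le0.5\cdot4^{-i}$ for $i\ge1$.

Put $X=2^{N+1}(K^{(N)}-K^{(N-1)})$. Averaging over $N$ gives an absolutely convergent telescoping series with sum $K^*$. So $E[\widehat\nabla_\rho]=E[\widehat\nabla^*]=\widehat\nabla_{2r\text{-order}}$. By (10),

$$E\|X\|^2\le2(1.2)^2+\sum_{i\ge1}2^{i+1}\cdot0.25\cdot16^{-i}<3.$$

Thus $E\|\widehat\nabla_\rho\|^2\le2(1+3/\rho)$. Computing $X$ takes at most $4(r-1)$ passes and is needed only when $b=1$. ∎

## D Interpolation on Fewer than $2r$ Points

The following lemma is the source of the threshold $\lfloor m/2\rfloor$. We represent a polynomial of degree at most $2m$ by coefficient tensors, $P(y)=\sum_{q=0}^{2m}P_q[y^q]$, and set $\|P\|^2=\sum_q\|P_q\|^2$.

**Lemma D.1.** *Let $r=\lfloor m/2\rfloor+1$. There are $C,\gamma_0>0$, depending only on $m$, and a function $\mu(\eta)\le C\eta^{\gamma_0}$ on $(0,1]$ with the following property. Let $y^1,\dots,y^m\in\mathbb R^m$ have norm at most $\eta$, and let $e\in\mathbb R^m$. Then there are $P,Q$ such that*

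$$\langle e,y^a\rangle^r=P(y^a)+\eta^{-1}\|y^a\|^2Q(y^a)\quad\text{for all }a,\qquad\|P\|^2+\|Q\|^2\le\mu(\eta)^2\|e\|^{2r}.$$

*Proof.* **Duality.** Let $\Lambda$ be the linear map sending $(P,Q)$ to the vector of the $m$ values $P(y^a)+\eta^{-1}\|y^a\|^2Q(y^a)$. For $w\in\mathbb R^m$, write $\lambda(g)=\sum_aw_ag(y^a)$ and $\lambda_q=\lambda(y^{\otimes q})$. Then

$$\|\Lambda^*w\|^2=\sum_{q=0}^{2m}\Big(\|\lambda_q\|^2+\eta^{-2}\big\|\lambda(\|y\|^2y^{\otimes q})\big\|^2\Big).$$

Define $\mu(\eta)\le1$ as the supremum of $\|\lambda_r\|$ over all points of norm at most $\eta$ and all $w$ with $\|\Lambda^*w\|\le1$. Then

$$\Big|\sum_aw_a\langle e,y^a\rangle^r\Big|\le\mu(\eta)\|e\|^r\|\Lambda^*w\|\qquad\text{for all }w.$$

The Riesz representation theorem on the range of $\Lambda^*$ supplies the required $(P,Q)$. It remains to bound $\mu$.

**A Limiting Functional.** Suppose $\mu(\eta)$ does not tend to zero as $\eta\to0$. Then there are admissible functionals with $\eta\to0$ and $\|\lambda_r\|$ bounded below. Their moments are bounded, so a subsequence converges on polynomials of degree at most $2m$. Call the limit $\lambda$. It has four properties.

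1. $\lambda_r\ne0$.
2. $\lambda(\|y\|^2g)=0$ whenever $\deg g\le2m-2$.
3. The bilinear form $(g,h)\mapsto\lambda(gh)$ on polynomials of degree at most $m$ has rank at most $m$, since it is a limit of such forms.
4. $\lambda_q=0$ for $m\le q\le2m$.

To see the fourth, note that $\prod_{a\le m}(y_{i_a}-y^a_{i_a})\prod_{m<a\le q}y_{i_a}$ vanishes at all $m$ points. Its coefficients converge to those of the monomial $y_{i_1}\cdots y_{i_q}$, so $\lambda$ annihilates this monomial.

**Counting Ranks.** Let $d\le2m$ be the largest index with $\lambda_d\ne0$. By properties 1 and 4, $r\le d<m$. Restrict the form in property 3 to degree at most $d$, and split it into homogeneous blocks. The blocks of bidegree $(i,j)$ with $i+j>d$ vanish. After reversing the order of the block columns, the matrix is block triangular. Hence

$$m\ge\sum_{j=0}^d\operatorname{rank}\lambda_d^{(j)},$$

where $\lambda_d^{(j)}$ is $\lambda_d$ viewed as a matrix with $j$ row indices and $d-j$ column indices. Each of these ranks is at least 1.

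Suppose the rank is 1 for some $1\le j\le d-1$. Since $\lambda_d$ is symmetric and nonzero, there is $x$ with $\lambda_d[x^d]\ne0$. Contract $j-1$ row indices and $d-j-1$ column indices with $x$. The result, $\lambda_d[\cdot,\cdot,x^{d-2}]$, is a nonzero real symmetric matrix of rank one, so its trace is nonzero. But this trace equals $\lambda(\|y\|^2\langle x,y\rangle^{d-2})$, which is zero by property 2.

All interior ranks are therefore at least 2, and

$$m\ge2+2(d-1)\ge2r>m.$$

This contradiction proves $\mu(\eta)\to0$.

**Rate.** By the Tarski–Seidenberg theorem, $\mu$ is semialgebraic. A semialgebraic function on $(0,1]$ either vanishes near 0 or is asymptotic to $c\eta^{\gamma_0}$ with $c\ne0$ and $\gamma_0$ rational (see van den Dries & Miller, 1996). Since $\mu\to0$, the exponent is positive. Together with $\mu\le1$, this gives the bound. ∎

## E Theorem 4.1

Throughout, $C$ denotes constants that depend only on $m$ and $s$. A random variable has *bounded moments* if each of its absolute moments is bounded uniformly in $L$.

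### E.1 The Random Loss

Fix a smooth $h:\mathbb R\to[-1,2]$ with bounded derivatives and $h(t)=t$ on $[0,1]$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. Let

$$\beta(t)=t(1-t),\qquad\phi(t)=\frac1{(2r)!}\int_0^t\beta^r,\qquad\eta=L^{-1/4}.$$

The polynomial $\phi$ has degree $2r+1$, with $\phi(0)=0$, $\phi(1)=\kappa_r$ and $|\phi^{(2r+1)}|=1$. For $x\in\mathbb R^{nL}$, put

$$z_l=h(x_{l,1}),\qquad y=L^{-1/2}\big(\beta(z_l)\big)_{l\le L},\qquad R=\eta^{-2}\|y\|^2=L^{-1/2}\sum_l\beta(z_l)^2.$$

Let $\mathbf Z$ be a standard Gaussian vector consisting of scalars $u_l$ and tensors $Z_{i,l,q}\in(\mathbb R^L)^{\otimes q}$, for $i\in\{0,1\}$, $l\le L$ and $0\le q\le2m$. Independently, let $\tau$ be uniform on $[1/\eta,2/\eta]$. Define

$$U=L^{-1/2}\sum_lu_l\phi(z_l),\qquad F_i=L^{-1/2}\sum_lz_l\sum_{q=0}^{2m}Z_{i,l,q}[y^q],\qquad S=U+F_0+\eta RF_1,$$

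$$f=\psi(R)\;\psi(|F_1|-\tau)\;B\sin(S/B).$$

Here $U$ is the signal, and $F_0,F_1$ form the background that hides it. We test the estimator against the vector $w$ with blocks

$$w_l=L^{-1/2}u_l\,\frac{I_1-\pi}{\|I_1-\pi\|},\qquad E\|w\|^2=1.$$

### E.2 The Loss Is Smooth

We claim that

$$E\|f\|_s^2\le CB^2.\tag{11}$$

Let $1\le j\le s$. The derivative tensors of $R$ and $U$ are diagonal. So $\|\partial^jR\|\le C$ and $\|\partial^jU\|\le C\|u\|/\sqrt L$ everywhere.

The $q$-th summand of $F_i$ is $L^{-(q+1)/2}G[z,\beta(z),\dots,\beta(z)]$, where $G$ is a standard Gaussian tensor of order $q+1$. Each argument is a coordinatewise function of $x$ with bounded derivatives, and has norm at most $C\sqrt L$.

Apply the Leibniz rule, and consider a term in which $a\ge1$ arguments are differentiated. Its Frobenius norm is at most $CL^{-(q+1)/2}$ times that of $G$ contracted with the undifferentiated arguments. It is therefore at most $CL^{-a/2}\|G\|_*$. Here $\|G\|_*$ is the operator norm of $G$ as a multilinear form on $\mathbb R^{L^a}\times(\mathbb R^L)^{q+1-a}$.

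Take $1/(4m+2)$-nets of the unit spheres of these spaces. Then $\|G\|_*$ is at most twice the largest absolute value of $\exp(CL^a)$ standard Gaussian variables. By a union bound, $L^{-a/2}\|G\|_*$ has bounded moments. Hence so does $\sup_x\|\partial^jF_i\|$.

The support of $f$ lies in $\{R\le1,\ |F_1|\le3/\eta\}$. On this set,

$$\|\partial^j(\eta RF_1)\|\le C\Big(1+\max_{1\le j'\le j}\|\partial^{j'}F_1\|\Big).$$

Finally, $f$ is a function of the three scalars $R,F_1,S$ whose partial derivatives up to order $s$ are bounded by $CB$. Frobenius norms are multiplicative under tensor products, so the chain rule gives (11).

### E.3 The Truncation Term

We claim that

$$\big(E\,T_{k+1}(f)^2\big)^{1/2}\le\mathbf 1\{k=2r\}+CBL^{-1/4}.\tag{12}$$

Fix $l$ and one-hot values of all other blocks. Edges that avoid category 1 leave $f$ constant. On the remaining edges we may take $z_l=t\in[0,1]$. Then $R=\beta(t)^2/\sqrt L\le1/16$, so $\psi(R)=1$. Only coordinate $l$ of $y$ can be nonzero, so

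$$F_i(t)=\sum_{q=0}^{2m}\Big(\frac{\beta(t)}{\sqrt L}\Big)^q\Big(N_{i,q}+\frac t{\sqrt L}N'_{i,q}\Big),$$

where $N_{i,q}$ and $N'_{i,q}$ are centered Gaussians of variance at most 1.

Let $Y=1+|u_l|+\sum_{i,q}(|N_{i,q}|+|N'_{i,q}|)$, which has bounded moments. For $j\ge1$, both $|F_i^{(j)}|$ and $|S^{(j)}|$ are at most $CYL^{-1/2}$. Up to coefficients of size $CY/L$, each $F_i$ is quadratic in $t$. The polynomial $\eta RF_1$ has coefficients of size at most $CYL^{-3/4}$. Since $k+1\ge3$, we obtain

$$|F_1^{(k+1)}|\le CY/L,\qquad|S^{(k+1)}|\le L^{-1/2}|u_l|\,\mathbf 1\{k=2r\}+CYL^{-3/4}.$$

In the chain rule for $f^{(k+1)}$, the coefficient of $S^{(k+1)}$ is $\psi(|F_1|-\tau)\cos(S/B)$, which has modulus at most 1. Every other term contains either $F_1^{(k+1)}$ or a product of at least two derivatives of $S$ and $F_1$. Hence

$$M_{k+1,l}\le L^{-1/2}|u_l|\,\mathbf 1\{k=2r\}+CB\,Y^{k+1}L^{-3/4}.$$

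Minkowski's inequality gives (12).

### E.4 The True Gradient Correlates with the Signal

Since $f$ depends on block $l$ only through $z_l$, we have $\nabla_l=p(I_1-\pi)\Delta_l$, where

$$\Delta_l=E_D[f\mid z_l=1]-E_D[f\mid z_l=0].$$

At a fixed vertex, $y=0$. There $S$ and $F_1$ are independent centered Gaussians, with variances at most 2 and 1. Gaussian integration by parts gives

$$E[u_lf]=z_l\,\kappa_rL^{-1/2}\,E[\psi(|F_1|-\tau)]\;E[\cos(S/B)].$$

The first expectation on the right is at least $1-\eta^2$ by Chebyshev's inequality. The second is at least $e^{-1/B^2}\ge1-B^{-2}$. Therefore

$$E\langle w,\nabla\rangle\ge\sigma\kappa_r(1-B^{-2}-\eta^2).\tag{13}$$

### E.5 The Queries Reveal Little of the Signal

Call a query *active* if $R<1$, that is, if $\|y\|<\eta$. An inactive query returns zero value and zero gradient. Call an active query *bad* if $\tau<|F_1|<\tau+1$.

**Bad Queries Are Rare.** Fix $\mathbf Z$ and the random seed of the estimator. A query that is not bad returns either zero, or the value and gradient of $\psi(R)B\sin(S/B)$. Neither answer involves $\tau$. So the first bad query, if there is one, lies in a set of fewer than $2^m$ points that does not depend on $\tau$. Each such point is bad with probability at most $\eta$. Thus

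$$P(\text{some query is bad})\le2^m\eta.\tag{14}$$

**Gaussian Conditioning.** Consider an observer who knows $\tau$ and the seed. At each active query, the observer is told $F_1$, $S$ and $\partial_zS$. At a bad query, the observer is told all of $\mathbf Z$. This information, denoted $\mathcal F$, determines every answer and hence $\widehat\nabla$.

Each observation is a linear functional of $\mathbf Z$, selected from $\tau$, the seed and earlier observations. Let $\Pi$ be the orthogonal projection onto the span of these functionals. Given $\mathcal F$, the law of $\mathbf Z$ is $\mathcal N(\Pi\mathbf Z,\mathrm{Id}-\Pi)$. This follows by induction, because each new functional is fixed once we condition on the past.

Let $\mathbf e_l$ be the unit coordinate vector corresponding to $u_l$. Then

$$E\big\|E[w\mid\mathcal F]\big\|^2=\frac1L\sum_l\big(1-E\operatorname{Var}(u_l\mid\mathcal F)\big)=\frac1L\,E\sum_l\|\Pi\mathbf e_l\|^2.\tag{15}$$

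**The Background Imitates the Signal.** Suppose that no query is bad. Let $(z^a,y^a)$ be the active queries, and let $\mathcal Y=\operatorname{span}\{y^a\}$, so that $\dim\mathcal Y\le m$. Let $b_l$ be $\sqrt L$ times the projection onto $\mathcal Y$ of the $l$-th coordinate vector of $\mathbb R^L$. Then

$$\sum_l\|b_l\|^2\le mL,\qquad\phi'(z_l^a)=\frac{\langle b_l,y^a\rangle^r}{(2r)!}.$$

Embed $\mathcal Y$ isometrically in $\mathbb R^m$ and apply Lemma D.1. We get polynomials $P_l,Q_l$ with $\|P_l\|^2+\|Q_l\|^2\le\mu(\eta)^2\|b_l\|^{2r}$ such that

$$\chi_l(y):=P_l(y)+\eta^{-1}\|y\|^2Q_l(y)\quad\text{satisfies}\quad\chi_l(y^a)=\phi'(z_l^a)\ \text{ for all }a.$$

By projecting, we may take their coefficient tensors in the tensor powers of $\mathcal Y\subseteq\mathbb R^L$.

Let $\mathbf h_l$ be the coefficient vector whose entries $Z_{0,l,q}$ and $Z_{1,l,q}$ are the tensors of $P_l$ and $Q_l$, with all other entries zero. The coefficient vector $\mathbf e_l-\mathbf h_l$ produces the function

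$$S=L^{-1/2}\big(\phi(z_l)-z_l\chi_l(y)\big).$$

In its $z$-gradient at query $a$, the term $\phi'(z_l^a)-\chi_l(y^a)$ vanishes. What remains is

$$-L^{-1/2}z_l^a\,J_a^\top\,\partial\chi_l(y^a)\ \in\ J_a^\top\mathcal Y,$$

where $J_a$ is the Jacobian of $z\mapsto y$ at $z^a$. The space $J_a^\top\mathcal Y$ has dimension at most $m$ and does not depend on $l$.

Each query supplies two further scalars, $F_1$ and $S$. So the observations of all the vectors $\mathbf e_l-\mathbf h_l$ lie in one space of dimension at most $m(m+2)$. The observation map has the same kernel as $\Pi$. Hence the vectors $\Pi(\mathbf e_l-\mathbf h_l)$ span a space $\mathcal E$ of dimension at most $m(m+2)$.

Let $\Pi_0$ project onto the orthogonal complement of $\mathcal E$ in the range of $\Pi$. Then $\Pi_0\mathbf e_l=\Pi_0\mathbf h_l$. Using the orthonormality of the $\mathbf e_l$ and the inequality $\min(1,t)\le t^{1/r}$, we get

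$$\sum_l\|\Pi\mathbf e_l\|^2\le\dim\mathcal E+\sum_l\min\big(1,\|\mathbf h_l\|^2\big)\le m(m+2)+mL\,\mu(\eta)^{2/r}.$$

If some query is bad, the sum is at most $L$. By (14), (15) and Lemma D.1, there is $\gamma\in(0,1/8]$ such that

$$E\big\|E[w\mid\mathcal F]\big\|^2\le2^m\eta+\frac{m(m+2)}L+m\,\mu(\eta)^{2/r}\le CL^{-2\gamma}.\tag{16}$$

### E.6 Completing the Proof

Since $\widehat\nabla$ is $\mathcal F$-measurable, the Cauchy–Schwarz inequality with (7), (11) and (16) gives

$$E\langle w,\widehat\nabla\rangle=E\big\langle E[w\mid\mathcal F],\widehat\nabla\big\rangle\le CB\sqrt V\,L^{-\gamma}.$$

The bias bound in (7), with (11), (12) and $E\|w\|^2=1$, gives

$$E\big\langle w,\nabla-E[\widehat\nabla\mid\mathbf Z,\tau]\big\rangle\le A\big(\mathbf 1\{k=2r\}+CBL^{-1/4}\big)+CB\varepsilon.$$

The two left sides add up to $E\langle w,\nabla\rangle$. Comparing with (13), and using $\eta^2\le L^{-1/4}\le L^{-\gamma}$, proves (8). ∎
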